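# The Number of Labels Needed to Be Accurate at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many labels an on-line learner must request to keep its expected mistake rate below $\epsilon$ at every time up to $T$, and not just at the end. When one of $N$ experts is perfect, about $\ln N+\ln T$ labels are necessary and sufficient, and we solve the associated game exactly. When the good expert errs at a rate $\nu>0$, the answer is a staircase whose steps are indexed by $j=\lfloor\ln(1-2\epsilon)/\ln(1-2\nu)\rfloor$. In the interior of step $j$ the number of labels is of order $\ln N\,(\ln T)^{1/j}$ when $T\le N$. For much longer sequences it is of order $\ln T$ times the $j$-fold iterated logarithm of $N$. The bound $O(\ln N\ln T)$ given by known methods is optimal only on the first step.

## 1 INTRODUCTION

The price of liberty is said to be eternal vigilance, but what is the price of eternal accuracy? A classifier in service is seldom judged on a single date announced in advance. It is expected to have a good record whenever someone looks. We determine how many labels this expectation costs.

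Our setting is the label efficient prediction model of Helmbold and Panizza [HP97]. A learner predicts a binary sequence with the advice of $N$ experts, and sees only the labels it asks for. Assuming that one expert is perfect, Helmbold and Panizza study a game with $T$ trials and $L$ requests. They show that its value is $T-L$ times a quantity depending only on $N$ and $L$. Thus the mistake *rate* bought by $L$ labels does not depend on the length of the sequence. Their optimal strategy does depend on it, because it spreads the requests over all $T$ trials, and its record early in the sequence can be very poor.

We require instead that the expected number of mistakes in the first $t$ trials be at most $\epsilon t+1$ for every $t\le T$. In return, the learner is promised an expert that errs at most $\nu t$ times in the first $t$ trials, for every $t$. The perfect expert is the case $\nu=0$.

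The best bound we know of that follows from earlier work comes from Cesa-Bianchi, Lugosi, and Stoltz [CBLS05]. They show that $L$ randomly placed requests give regret $O(T\sqrt{(\ln N)/L})$, and that this is optimal for a single horizon. Restarting their algorithm each time $t$ doubles meets our requirement with $O(\ln N\ln T)$ labels, for any fixed $\epsilon>\nu$.

We show that the true answer is governed by the thresholds
$$\epsilon_j=\tfrac12\bigl(1-(1-2\nu)^j\bigr).$$
Here $\epsilon_j$ is the probability that a bit is wrong after being flipped $j$ times independently, each time with probability $\nu$. Fix $\nu$ and $\epsilon$, with $\epsilon_j<\epsilon<\epsilon_{j+1}$ if $\nu>0$. For $(\ln N)^2\le T\le e^{\sqrt N}$ we find the optimal number of labels to within a constant factor. The main cases are below, where $\ln^{(j)}$ is the $j$-fold iterated logarithm.

| Case | Order of the number of labels |
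|---|---|
| $\nu=0$ | $\ln N+\ln T$ |
| $\nu>0$ and $j=1$ | $\ln N\,\ln T$ |
| $\nu>0$ and $T\le N$ | $\ln N\,(\ln T)^{1/j}$ |
| $\nu>0$ and $\ln T\ge(\ln N)^2$ | $\ln T\,\ln^{(j)}N$ |

Restarting is therefore optimal when $\epsilon<2\nu(1-\nu)$ and wasteful when $\epsilon>2\nu(1-\nu)$. The additive bound for a perfect expert fails for every positive $\nu$.

Later work on label efficient prediction has largely been about adapting to easy data. Mitra and Gopalan [MG20] exploit losses of low variation. Castro, Hellström, and van Erven [CHvE23] keep the regret of full information while saving labels on benign sequences. The requirement closest to ours is that of Baharav, Dragazis, and Pacchiano [BDP25], who minimize label requests while controlling the cumulative error rate at all times. Their data come from a stochastic parametric model, whereas ours are adversarial.

Several of our ingredients have ancestors. The request probability in Section 3 makes the adversary indifferent between the two labels, as in [HP97]. It resembles the margin rule of [CBGZ06], and tying it to a running balance is in the spirit of Blackwell and Ferguson's strategy for the Big Match [BF68]. The algorithm of Section 4 is built from the randomized weighted majority algorithm [LW94], sampled as in [CBLS05]. Escalating through levels of inspection is an old idea in quality control [LS55]. Roots and iterated logarithms also occur together in the $r$-round communication complexity of equality problems [ST13, HPZZ20]. There the number of rounds is imposed. Here nothing limits the learner's adaptivity, and the integer $j$ arises from the two error rates.

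Section 2 defines the model, and Section 3 gives simple adversaries and an algorithm for a perfect expert. Section 4 proves the main result. Section 5 returns to the game of [HP97] and solves it when the adversary may end play at any moment.

## 2 NOTATION AND MODEL

A *sequence* specifies, for each trial $t=1,\dots,T$, the binary advice of $N$ experts and a binary label. On each trial the learner sees the advice, predicts the label, and decides whether to request it. The learner may randomize. Except in Section 5, the sequence is fixed in advance.

Following [HP97], a *mistake* is a wrong prediction on a trial whose label is not requested. We write $M_t$ and $K_t$ for the numbers of mistakes and requests in the first $t$ trials, and $U_t=t-K_t$.

A sequence is *$\nu$-consistent* if some one expert, called the *good* expert, errs at most $\nu t$ times in the first $t$ trials for every $t\le T$. An algorithm *holds the rate $\epsilon$* if
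$$\mathbf E M_t\le\epsilon t+1$$
for every $t\le T$ and every $\nu$-consistent sequence. We let $L_{\nu,\epsilon}(N,T)$ be the least $L$ such that some algorithm holds the rate $\epsilon$ and never, on any sequence, requests more than $L$ labels. Clearly $L_{\nu,\epsilon}\ge L_{0,\epsilon}$.

Throughout, $N\ge2$, $0\le\nu<\epsilon<1/2$, and $\theta=1/2-\epsilon$. When $\nu=0$, the *version space* is the set of experts agreeing with all labels requested so far. A trial makes an $(i,n-i)$ *split* if the version space has $n$ members and $i\le n/2$ of them form the minority.

## 3 HOLDING A RATE WITH A PERFECT EXPERT

Requesting the label whenever the version space disagrees gives $L_{0,\epsilon}\le\min\{N-1,T\}$. We begin with two adversaries. The first is the block adversary of [HP97, Theorem 1], with blocks that grow.

**Theorem 1** *Let $L=L_{0,\epsilon}(N,T)$. Then*

*(a) $L\ge\theta\,\min\{N-1,\ \lfloor\theta\ln(1+\epsilon T)/(3\epsilon)\rfloor\}$;*

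*(b) $L\ge m\,(d/2-\epsilon(m-1)d-1)$ for all integers $m\ge2$ and $d\ge1$ with $m^d\le N$ and $(m-1)d\le T$.*

**Proof.** (a) Let $t_0=0$. Block $i$ has length $b_i=\lceil2(1+\epsilon t_{i-1})/\theta\rceil$ and ends at $t_i=t_{i-1}+b_i$. Since $1+\epsilon t_i\le(1+3\epsilon/\theta)(1+\epsilon t_{i-1})$, at least $\lfloor\theta\ln(1+\epsilon T)/(3\epsilon)\rfloor$ blocks fit in $T$ trials. We use at most $N-1$ of them. Expert $E_0$ always predicts 0, and $E_i$ predicts 1 exactly on block $i$.

Let $q_i$ be the probability of a request in block $i$ when $E_0$ supplies the labels. Run the algorithm with the same coins on the labels of $E_0$ and of $E_i$. If the first run makes no request in block $i$, then the two runs act identically through that block, and together they make $b_i$ mistakes in it. Hence
$$(1-q_i)b_i\le2(1+\epsilon t_i)\le(\theta+2\epsilon)b_i=(1-\theta)b_i .$$
So $q_i\ge\theta$, and $L\ge\sum_iq_i$ gives the bound.

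(b) Name $m^d$ experts by the strings in $\{1,\dots,m\}^d$, and form $d$ groups of $m-1$ trials. An expert predicts 1 on trial $r$ of group $g$ exactly when its $g$th digit is $r$. A uniformly random one of these experts supplies the labels.

Call a trial *live* if no earlier label in its group is 1. A group expects $\sum_{r<m}(m-r+1)/m\ge m/2$ live trials. Given all earlier labels, a live label is 1 with probability between $1/m$ and $1/2$. Thus a live trial without a request is a mistake with probability at least $1/m$, and $(dm/2-L)/m\le\epsilon(m-1)d+1$. □

These bounds add to, rather than multiply, each other. To match them we let the learner keep a *credit*, from which it pays for mistakes.

**Lemma 2** *Let $A\ge B$. Suppose a learner with credit $C$ predicts $y$ and requests the label with probability $p=1/(1+A-B)$. Its credit becomes $A$ if a request confirms $y$, $B$ if a request refutes $y$, and $C-\mu$ if there is no request. Then, whichever label is correct, the expected change in $M-\epsilon U+(\text{credit})$ is*
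$$p\,[\,A-C-(\epsilon+\mu)(A-B)\,].$$

**Proof.** If $y$ is correct, the expected change is $p(A-C)-(1-p)(\epsilon+\mu)$, and $1-p=p(A-B)$. If $y$ is wrong, it is larger by $(1-p)-p(A-B)=0$. □

Fix $0<\beta<1$, and put $\alpha=1/(1-\beta)$ and $\gamma=(\epsilon^\alpha+(1-\epsilon)^\alpha)^{1/\alpha}<1$. Hölder's inequality gives
$$(1-\epsilon)(n-i)^\beta+\epsilon\,i^\beta\le\gamma\,n^\beta. \tag{1}$$
With $n$ experts in the version space and $k$ requests made, define the credit to be $C(n,k)=(n/N)^\beta\gamma^{-k}$.

The *back-off algorithm* predicts with the majority of the version space. It makes no request when the version space is unanimous. On an $(i,n-i)$ split with $i\ge1$ it requests the label with probability
$$\frac1{1+C(n-i,k+1)-C(i,k+1)} .$$
It does not need to know $T$.

**Theorem 3** *On every $0$-consistent sequence and for every $t$, the back-off algorithm has*
$$\mathbf EM_t\le\epsilon t+1\qquad\text{and}\qquad \mathbf EK_t\le\frac{\beta\ln N+\ln(1+\epsilon t)}{\ln(1/\gamma)} .$$
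*Moreover, $L_{0,\epsilon}(N,T)\le\lceil(\beta\ln N+\ln T)/\ln(1/\gamma)\rceil$.*

**Proof.** Let $C_t$ be the credit after trial $t$. By Lemma 2 with $\mu=0$ and by (1), $M_t-\epsilon U_t+C_t$ is a supermartingale starting at 1. Hence $\mathbf EM_t+\mathbf EC_t\le1+\epsilon t$. This gives the first bound. Since $C_t\ge N^{-\beta}\gamma^{-K_t}$, Jensen's inequality gives the second.

For the last claim, stop requesting at the time $\tau$ when the stated number of requests is reached. Then $C_\tau\ge T$, which covers all later mistakes. So $M_t\le M_{\min(t,\tau)}+C_{\min(t,\tau)}$, and the right side has expectation at most $1+\epsilon t$. □

For fixed $\epsilon$ and $(\ln N)^2\le T\le e^{\sqrt N}$, Theorem 1 (with $m=2$) and Theorem 3 give
$$L_{0,\epsilon}(N,T)=\Theta(\ln N+\ln T)\quad\text{as }N\to\infty. \tag{2}$$
They also determine the dependence on $\epsilon$.

**Corollary 4** *For $\epsilon\le1/8$ and $T\ge\epsilon^{-2}$, with absolute constants,*
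$$L_{0,\epsilon}(N,T)=\Theta\left(\min\left\{N,\ T,\ \frac{\ln N}{\epsilon\ln(1/\epsilon)}+\frac{\ln T}{\epsilon}\right\}\right).$$

**Proof.** Take $\beta=1/\log_2(1/\epsilon)$. Then $1+\beta\le\alpha\le2$ and $\gamma^\alpha\le\epsilon^{1+\beta}+1-\epsilon=1-\epsilon/2$. Thus $\ln(1/\gamma)\ge\epsilon/4$, which proves the upper bound.

Theorem 1(a) gives $\Omega(\min\{N,(\ln T)/\epsilon\})$. Let $B=\min\{T,\ln N/(\epsilon\ln(1/\epsilon))\}$. If $B<8/\epsilon$, then $B=O((\ln T)/\epsilon)$ and we are done. Otherwise Theorem 1(b), with $m=\lfloor1/(4\epsilon)\rfloor$ and $d=\lfloor\epsilon B\rfloor$, gives $L\ge md/8=\Omega(B)$. □

## 4 HOLDING A RATE WITH AN IMPERFECT EXPERT

We now come to our main result. Write $D=\ln N$ and $S=\ln T$. For $x\ge D+S$ define
$$\kappa_1(x)=\frac xS,\qquad \kappa_{s+1}(x)=\kappa_s(x)\,\min\left\{\frac xD,\ e^{\kappa_s(x)}\right\}. \tag{3}$$
Let $\Psi_j(N,T)$ be the least $x\ge D+S$ for which $\kappa_j(x)\ge D$.

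**Theorem 5** *Fix $\nu>0$, $j\ge1$, and $\epsilon$ with $\epsilon_j<\epsilon<\epsilon_{j+1}$. For all sufficiently large $N$ and all $T$ with $(\ln N)^2\le T\le e^{\sqrt N}$,*
$$L_{\nu,\epsilon}(N,T)=\Theta\bigl(\Psi_j(N,T)\bigr),$$
*where the constants depend only on $\nu$ and $\epsilon$.*

**Corollary 6** *Under the same hypotheses, $L_{\nu,\epsilon}(N,T)$ is*

- *$\Theta(\ln N\ln T)$ if $j=1$;*
- *$\Theta(\ln N\,(\ln T)^{1/j})$ if $T\le N$;*
- *$\Theta(\ln T\,\ln^{(j)}N)$ if $\ln T\ge(\ln N)^2$.*

The corollary is a calculation, given in Appendix A.

The recurrence (3) can be read as follows. A burst of $\nu t$ mistakes may teach the learner nothing, since the good expert may have made them too. The learner can afford $j$ such bursts in a row, so it can use $j$ levels of vigilance. At level $s$ it takes about $\kappa_s$ labels each time $t$ doubles, and the top level needs about $D$.

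With $x$ labels in all, the first level can use $x/S$. The adversary has two ways to push the learner from level $s$ to level $s+1$. It can discredit all but an $e^{-\kappa_s}$ fraction of the experts, which is possible about $D/\kappa_s$ times. Or it can wait for a false alarm, which has probability about $e^{-\kappa_s}$. These give the two terms of the minimum.

### 4.1 A PREDICTION STRATEGY

Let $x=\Psi_j(N,T)$ and $k_s=\min\{\kappa_s(x),D\}$. Then
$$k_s\ge1,\qquad k_1\le x/S,\qquad k_j=D,\qquad k_{s+1}\le k_s\min\{x/D,\,e^{k_s}\}. \tag{4}$$
Choose $\delta$ with $1/\delta$ an integer and $14j\delta\le\epsilon-\epsilon_j$. Put $G=2/\delta^2$ and $\Gamma=\delta^{-1/\delta}$.

**Escalation Strategy ES.**

- Draw $J$ uniformly from $\{0,\dots,1/\delta-1\}$ and request every label up to trial $a_0=\lceil GD\rceil\delta^{-J}$. Divide the later trials into *epochs* $(a,\Gamma a]$, for $a=a_0,\Gamma a_0,\Gamma^2a_0,\dots$

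- For each level $s=1,\dots,j$, store a weight vector $w^{(s)}$ on the experts, initially all ones. Each epoch begins with a *run* at level 1.

- A run at level $s$ in the epoch $(a,\Gamma a]$ works as follows.

  - It copies $w^{(s)}$ and adds a *coin expert*, which predicts by fair coin flips. The coin's initial weight is the sum of all the other weights.
  - On each trial it follows an expert drawn in proportion to the weights. Independently, it requests the label with probability $p=Gk_s/a\le1$.
  - On receiving a label, it multiplies each weight by $1-\delta z$. Here $z$ is the expert's *error* on that trial: 0 or 1 for a real expert, and $1/2$ for the coin.
  - Let $h_u$ be the weighted average error on trial $u$, before any update. Let $\hat H_u$ be the sum of these averages over the run's requested trials up to $u$. If $s<j$ and
  $$\hat H_u>p\,(\nu+4\delta)\,u,$$
  the run ends with an *alarm*. The real experts' weights are stored as $w^{(s)}$, and the rest of the epoch begins with a run at level $s+1$.
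  - A run that reaches the end of its epoch without an alarm stores nothing.

Trial numbers $u$ are counted from the start of the whole sequence. The last rule matters, since a run without an alarm may damage the good expert's weight while gaining nothing in return.

Two standard facts [LW94] describe the weights. Up to trial $u$, a run multiplies the total weight by at most $e^{-\delta\hat H_u}$. It multiplies the weight of an expert by at least $e^{-\delta(1+\delta)\hat Z_u}$, where $\hat Z_u$ is that expert's total error on the run's requested trials. Thus an expert that starts with a fraction $f$ of the weight satisfies
$$\hat H_u\le(1+\delta)\hat Z_u+\delta^{-1}\ln(1/f). \tag{5}$$

**Lemma 7** *On every $\nu$-consistent sequence, ES expects to request $O(x)$ labels.*

**Proof.** Let $n_s$ be the expected number of runs at level $s$. There are at most $S$ epochs, so $k_1n_1\le x$.

Fix $s<j$ and consider a run at level $s$. Let $Z_u\le\nu u$ count the good expert's errors in the run up to trial $u$, and let $\hat Z_u$ count those on requested trials. Put
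$$Y=\max_u\bigl(\hat Z_u-p(\nu+\delta)u\bigr)^+,$$
where $u$ ranges over the run. Given the history before the run, $X_u=\exp(\delta\hat Z_u-(e^\delta-1)pZ_u)$ is a nonnegative supermartingale starting at 1. We have $(e^\delta-1)\nu\le\delta\nu+\delta^2/2$ and $\delta^2pu\ge2k_s$. Therefore
$$\ln X_u\ge\delta\bigl(\hat Z_u-p(\nu+\delta)u\bigr)+k_s .$$
The maximal inequality gives $\Pr(\delta Y>y)\le e^{-y-k_s}$ for $y\ge0$. Hence $\mathbf E[\delta Y]\le e^{-k_s}$.

Let $\phi$ be the logarithm of the ratio of the total weight in $w^{(s)}$ to the good expert's weight. It starts at $D$, is never negative, and changes only at alarms. At an alarm on trial $u$ its change is at most
$$\ln2-\delta\hat H_u+\delta(1+\delta)\hat Z_u\ \le\ \ln2-2\delta^2pu+2\delta Y\ \le\ -2k_s+2\delta Y,$$
where we used $(1+\delta)(\nu+\delta)\le\nu+2\delta$. Every run at level $s+1$ follows an alarm at level $s$. Summing over runs and taking expectations gives
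$$n_{s+1}\le D/k_s+e^{-k_s}n_s .$$
By (4), $k_{s+1}n_{s+1}\le x+k_sn_s$, so $k_sn_s\le sx$ for all $s\le j$.

A run at level $s$ expects at most $\Gamma Gk_s$ requests, and $a_0=O(D)$. The total is $O(x)$. □

**Lemma 8** *On every $\nu$-consistent sequence and for every $t$, ES has $\mathbf EM_t\le(\epsilon_j+13j\delta)t$.*

**Proof.** There are no mistakes up to $a_0$. At most one value of $J$ places $t$ in the initial part $(a,a/\delta]$ of an epoch, so that case contributes at most $\delta t$. Condition on a value of $J$ for which $t\in(a/\delta,\Gamma a]$. The trials before this epoch contribute at most $a\le\delta t$.

Let the runs of the epoch, cut off at $t$, occupy the intervals $(b_{s-1},b_s]$ for $s=1,\dots,r$. Here $r\le j$, $b_0=a$, and $b_r=t$. Let $H_s$ be the sum of $h_u$ over *all* trials of run $s$. The expected number of mistakes in $(a,t]$ is at most $\mathbf E\sum_sH_s$.

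For run $s$ consider three sums: $H_s$, the good expert's total error, and the coin's total error. Estimate each by its sum over requested trials, divided by $p$. Note that $1/p\le\delta^2t/(2k_s)$. Each estimation error is a sum of martingale differences, with second moment at most $t/p\le\delta^2t^2$. So the sum $\Delta_s$ of the three absolute estimation errors has $\mathbf E\Delta_s\le3\delta t$. We put $\Delta_s=0$ if run $s$ does not occur.

We claim that
$$H_s\le\min\{\nu b_s,\ (b_s-b_{s-1})/2\}+5\delta t+2\Delta_s . \tag{6}$$
The second term of the minimum follows from (5) applied to the coin, with $f=1/2$. For $s<j$, there was no alarm before the last trial of the run, so $\hat H_{b_s}\le p(\nu+4\delta)b_s+1$. This gives the first term. For $s=j$ the stored weights are still uniform. We apply (5) to the good expert with $f=1/(2N)$, and use $\ln(2N)/(\delta p)\le\delta t$, which holds because $k_j=D$.

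It remains to show that the minima in (6) sum to at most $\epsilon_rb_r$. We use induction on $r$, starting from $\epsilon_0=0$. Bound the last minimum by the average of its two terms with weights $1-2\epsilon_{r-1}$ and $2\epsilon_{r-1}$. The sum is then at most
$$\epsilon_{r-1}b_{r-1}+(1-2\epsilon_{r-1})\nu b_r+\epsilon_{r-1}(b_r-b_{r-1})=\epsilon_rb_r .$$
Altogether $\mathbf EM_t\le(\epsilon_j+11j\delta+2\delta)t$. □

Now forbid further requests once their number would exceed $1/\delta$ times the bound of Lemma 7. By Markov's inequality this happens with probability at most $\delta$, so it adds at most $\delta t$ to $\mathbf EM_t$. The resulting algorithm holds the rate $\epsilon$, which proves the upper bound in Theorem 5.

### 4.2 A MATCHING ADVERSARY

Fix an algorithm that holds the rate $\epsilon$ with at most $L$ requests. Choose $0<\nu'<\nu$ so that $\lambda=1/(1-2\nu')$ satisfies
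$$\tfrac12\bigl(1-\lambda^{-(j+1)}\bigr)>\epsilon. \tag{7}$$
This is possible because $\epsilon<\epsilon_{j+1}$. We then choose a small constant $\delta>0$ (unrelated to that of Section 4.1), then a constant $\eta>0$ small in terms of $\delta$, and finally take $N$ large.

Put $x=\eta^{-3}\max\{L,D+S\}$ and $\kappa_s=\kappa_s(x)$. By (2), $x=O(L)$. It therefore suffices to prove $\kappa_j\ge D$, for then $\Psi_j\le x$.

Suppose instead that $\kappa_j<D$. We have
$$\kappa_1\ge\eta^{-3},\qquad\kappa_{s+1}\ge2\kappa_s,\qquad L\le x=S\kappa_1<DS\le\sqrt T\ln T .$$
Let $d_s=\lceil\eta\kappa_s\rceil$ for $s\le j$, and let $d_{j+1}=\lceil L/\delta\rceil$. For $s\le j$,
$$\sigma_s:=d_1+\dots+d_s\le4\eta\kappa_s\le\kappa_s .$$

**The trials.** Let $a_i=T^{2/3}(\lambda^{j+1}/\delta)^{i-1}$. *Episode* $i$ consists of $j+1$ *stages*, where stage $s$ is the set of trials in $(\lambda^{s-1}a_i,\lambda^sa_i]$. The previous episode ends by time $\delta a_i$. We use all episodes that end by time $T$. Their number is between $c_0S$ and $S$, where $c_0>0$ does not depend on $\eta$.

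Cut stage $s$ into $d_s$ blocks whose lengths differ by at most one. An episode has $O(\sqrt T\ln T)=o(a_i)$ blocks.

**The labels.** Labels outside the episodes are 0. A stage is either quiet or loud.

- In a *quiet* stage the labels are independent, and each is 1 with probability $\delta$.
- In a *loud* stage each block draws a fair bit $\xi$, and the label of trial $t$ in that block is $\xi+t \bmod 2$.

An episode is a *decoy of order $s$* if only stage $s$ is loud. It is an *attack of order $s$* if exactly the stages $1,\dots,s$ are loud.

Call $s\in\{2,\dots,j\}$ *paid* if $x/D<e^{\kappa_{s-1}}$. Under the distribution $Q$ the episodes are independent, and each one is

- a decoy of order $s$ with probability $\eta$, for each $s\le j$;
- an attack of order $s$ with probability $\rho_s=\eta\kappa_1/\kappa_s$, for each paid $s$;
- entirely quiet otherwise.

The distribution $Q_i$ is obtained from $Q$ by redrawing episode $i$ as an attack of order $j+1$.

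**The experts.** The *record* of a label sequence lists which episodes are attacks and their orders. For an attack of order $s$ it also lists the $\sigma_{s-1}$ bits of stages $1,\dots,s-1$. The expert belonging to a record reproduces the labels of these recorded stages and predicts 0 everywhere else.

**Lemma 9** *There is one pool of $N$ experts such that, for every $i$, a sequence drawn from $Q_i$ is $\nu$-consistent with probability at least $1-2\delta$.*

**Proof.** For paid $s$ we have $\kappa_s=\kappa_{s-1}x/D$, so $\rho_s=\eta D/(S\kappa_{s-1})$. By (3),
$$\ln(\kappa_s/\kappa_1)\le\kappa_1+\dots+\kappa_{s-1}\le2\kappa_{s-1}.$$
Also $\ln(e/\eta)\le\kappa_{s-1}$. Hence the entropy of the record under $Q$, in nats, is at most
$$S\sum_{s\text{ paid}}\rho_s\bigl(\ln(e/\rho_s)+\sigma_{s-1}\bigr)\le S\sum_{s\text{ paid}}4\kappa_{s-1}\rho_s\le4j\eta D .$$
Let $\mathcal R$ be the set of records of probability at least $N^{-1/4}$, so that $|\mathcal R|\le N^{1/4}$. Apply Markov's inequality to the negative logarithm of the record's probability. It shows that the record lies in $\mathcal R$ with probability at least $1-16j\eta\ge1-\delta$.

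The pool contains the expert of every record obtained from a member of $\mathcal R$ by replacing one episode with an attack of order $j+1$. There are at most $N^{1/4}\cdot S\cdot2^{4\eta D}\le N$ of these, since $S\le\sqrt N$. We pad the pool with copies. Under $Q_i$ it contains the expert of the actual record with probability at least $1-\delta$.

That expert errs only on the 1s of quiet stages, and on the 1s of at most one loud stage per episode. There are no stages before $T^{2/3}$. By Chernoff's bound, the quiet 1s number at most $2\delta t$ at every time $t$, except with probability $\sum_{t\ge T^{2/3}}e^{-\delta t/3}\le\delta$.

At time $t$, the episodes before the most recently started one contribute at most $\delta t$ errors. The elapsed part of any one stage has length at most $(1-1/\lambda)t+1=2\nu't+1$. The labels alternate within each block of a loud stage, so the remaining loud stage contributes at most $\nu't+o(t)$ errors. The total is at most $(\nu'+3\delta+o(1))t\le\nu t$. □

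We use this pool under $Q$ as well as under each $Q_i$. Say that the learner is *alert* in stage $s$ if it requests more than $\delta d_s$ labels there. Let $B_{i,s}$ be the event that stage $s$ is the first stage of episode $i$ in which it is alert. The next lemma says that a learner which responds to the full attack must also respond, fairly often, under $Q$.

**Lemma 10** *For every $i$ and every $s\le j$, we have $Q(B_{i,s})\ge\eta\,(\kappa_1/\kappa_s)\,Q_i(B_{i,s})$.*

**Proof.** The event depends only on the learner's coins and the labels through stage $s$ of episode $i$. Up to that point $Q_i$ agrees with $Q$ conditioned on a decoy of order 1, if $s=1$. It agrees with $Q$ conditioned on an attack of order $s$, if $s$ is paid. This proves both of these cases.

Otherwise $\kappa_s=\kappa_{s-1}e^{\kappa_{s-1}}$. Compare $Q_i$ with $Q$ conditioned on episode $i$ being a decoy of order $s$. Through stage $s$, the two differ only in stages $1,\dots,s-1$ of the episode. Fix the learner's coins and all the other labels through stage $s$.

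Suppose $B_{i,s}$ occurs for some labeling of stages $1,\dots,s-1$. The learner then reads at most $\delta\sigma_{s-1}$ of their labels. The event occurs for every labeling that agrees on the labels read. When the stages are quiet, such agreement has probability at least
$$\delta^{\delta\sigma_{s-1}}\ge e^{-\sigma_{s-1}}\ge e^{-\kappa_{s-1}}\ge\kappa_1/\kappa_s .$$
So the conditional probability of $B_{i,s}$ under the decoy is at least $\kappa_1/\kappa_s$ times that under $Q_i$. The decoy has probability $\eta$, and the lemma follows. □

**Proof of the lower bound in Theorem 5.** The learner never requests more than $L\le\eta^3x$ labels, so $\delta d_s\sum_iQ(B_{i,s})\le\eta^3x$. By Lemma 10 and $d_s\ge\eta\kappa_s$, for each $s\le j$,
$$\sum_iQ_i(B_{i,s})\le\frac{\eta x}{\delta\kappa_1}=\frac{\eta S}{\delta}.$$
There are at least $c_0S$ episodes. Hence some $i$ has $\sum_{s\le j}Q_i(B_{i,s})\le j\eta/(c_0\delta)\le\delta$. The learner cannot be alert in stage $j+1$, because $L\le\delta d_{j+1}$. Thus under $Q_i$, in each stage of episode $i$, the expected fraction of blocks containing a request is at most $2\delta$.

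Whether the learner makes a request in a loud block does not depend on that block's bit. If it makes none, its predictions do not depend on the bit either, so it expects to be wrong on half of the block. At the last trial $t$ of episode $i$ this gives
$$\mathbf E_{Q_i}M_t\ge\tfrac12(1-2\delta)\bigl(1-\lambda^{-(j+1)}-o(1)\bigr)t .$$
But the algorithm holds the rate $\epsilon$, so Lemma 9 gives $\mathbf E_{Q_i}M_t\le(\epsilon+2\delta)t+1$. For small $\delta$ and large $N$ these two bounds contradict (7). □

## 5 THE GAME WHEN THE ADVERSARY MAY STOP

For a perfect expert we can obtain exact results against an adversary that watches the learner, as in [HP97].

The game $\mathcal G_\epsilon(N,T,L)$ lasts at most $T$ trials, and the learner has $L\le T$ requests. The adversary chooses the advice and the label of each trial knowing the learner's earlier moves, and it may halt at any time. Some expert must agree with every label, requested or not. The adversary's payoff is $M-\epsilon U$ at the end of play. A value of at most 1 means that the learner holds the rate $\epsilon$ even at a time chosen by watching it.

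For $0\le b\le a\le\theta$ let
$$F(a,b)=\frac{(1-\epsilon)a+\epsilon b}{1+a-b}.$$
Equivalently, $f=F(a,b)$ is the solution of
$$f=a-(\epsilon+f)(a-b). \tag{8}$$
We have $0\le F(a,b)\le a$. The partial derivatives of $F$ have numerators $1-\epsilon-b$ and $\epsilon+a$, so $F$ is nondecreasing in both arguments.

Define $g(1,\ell)=0$. For $n\ge2$ define $g(n,0)=\theta$ and, for $\ell\ge1$,
$$g(n,\ell)=\max_{1\le i\le n/2}F\bigl(g(n-i,\ell-1),\,g(i,\ell-1)\bigr). \tag{9}$$
By induction on $\ell$, $g(n,\ell)$ lies in $[0,\theta]$ and is nondecreasing in $n$, so (9) is well defined.

**Theorem 11** *The value of $\mathcal G_\epsilon(N,T,L)$ is $(T-L)\,g(N,L)$.*

**Proof.** Let $n$ be the size of the version space, $\ell$ the number of requests left, $s=T-L-U$, and $g=g(n,\ell)$. For an $(i,n-i)$ split write $a=g(n-i,\ell-1)$ and $b=g(i,\ell-1)$.

The learner uses the credit $sg$. If $s=0$, it can request all remaining labels. Otherwise it acts as follows.

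- If the version space is unanimous, it follows it without a request.
- If the version space is split and $\ell=0$, it flips a fair coin. The expected payoff is $\theta$ and the credit falls by $\theta$.
- In all other cases it predicts with the majority and applies Lemma 2, with $A=sa$, $B=sb$, and $\mu=g$. The expected change is $ps(1+a-b)(F(a,b)-g)\le0$.

So payoff plus credit is a supermartingale, and the expected payoff is at most $(T-L)g(N,L)$.

The adversary picks a split attaining the maximum in (9), or any split with $i\ge1$ if $\ell=0$. It makes the minority correct with probability $\epsilon+g\le1/2$. It then repeats the same advice and the same label until the learner makes a request, and starts again from the new state. It halts when $n=1$ or $s=0$. The experts on the chosen side agree with every label so far, so this strategy is legal.

We show by induction on $\ell$ that it earns at least $sg$ against each deterministic learner. The number $u\le s$ of trials that pass without a request does not depend on the hidden label. Each of them has expected payoff at least $g$. If a request follows, the rest of the game is worth at least $(s-u)(a-(\epsilon+g)(a-b))$. By (8) this equals $(s-u)g$. □

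The proof also works for $\epsilon=0$, where it recovers Theorem 8 and equation (11) of [HP97]. For $\epsilon>0$ we can extract the number of labels, including its leading constant.

Let $\mathrm H$ denote binary entropy and $\mathrm{KL}$ binary relative entropy, both in nats. As $q$ goes from 0 to $\epsilon$, the ratio $\mathrm H(q)/\mathrm{KL}(q\|\epsilon)$ increases from 0 to infinity. So for $N,T\ge2$ there are unique $q\in(0,\epsilon)$ and $\Lambda>0$ with
$$\Lambda\,\mathrm H(q)=\ln N,\qquad\Lambda\,\mathrm{KL}(q\|\epsilon)=\ln T .$$

**Theorem 12** *Fix $\epsilon$, and let $N$ and $T$ tend to infinity in any manner. The least $L$ for which $\mathcal G_\epsilon(N,T,L)$ has value at most 1 is $(1+o(1))\min\{N,T,\Lambda\}$.*

The proof is in Appendix B. Roughly, $\Lambda$ is the number of flips of an $\epsilon$-biased coin after which the $N$ likeliest outcomes have total probability $1/T$. An unknown stopping time thus costs about as much as asking for confidence $1-1/T$.

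## 6 CONCLUSIONS

We have determined the label cost of keeping a low mistake rate at all times. With a perfect expert, the cost of finding the expert and the cost of staying vigilant add. With an imperfect one they interact, through the number of consecutive bursts of noise that the target rate can absorb.

Several questions remain. Theorem 5 does not cover the thresholds $\epsilon=\epsilon_j$ themselves, and its constants are large and grow as $\epsilon$ approaches a threshold. It would be interesting to describe the passage from one step to the next. It would also be interesting to know how fast $\nu$ must tend to zero for the additive bound to return. Finally, our analysis of ES is for sequences fixed in advance. We do not know whether the same staircase holds when the identity of the good expert may depend on the learner's requests.

## APPENDICES

### A Proof of Corollary 6

Both $D$ and $S$ are large, so $\Psi_1=DS$.

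Suppose $S\le D$. We always have $\kappa_j(x)\le x^j/(SD^{j-1})$, so $\Psi_j\ge DS^{1/j}$. At $x=DS^{1/j}\ge D+S$ we have $\kappa_s\ge x/S\ge x/D$. Every minimum in (3) is therefore $x/D$, and $\kappa_j=D$. Hence $\Psi_j=DS^{1/j}$.

Suppose $S\ge D^2$. Then $x/D\ge D$, so $\kappa_{s+1}\ge\min\{D,e^{\kappa_s}\}$. Thus $x=S\ln^{(j-1)}D$, which exceeds $D+S$ for large $N$, gives $\kappa_j\ge D$. Conversely, $2\kappa_{s+1}\le2\kappa_se^{\kappa_s}\le e^{2\kappa_s}$. So $\kappa_j\ge D$ forces $2\kappa_1\ge\ln^{(j-1)}D$. Since $\ln^{(j-1)}D=\ln^{(j)}N$, we obtain $\Psi_j=\Theta(S\ln^{(j)}N)$. □

### B Proof of Theorem 12

Write $\mathrm H=\mathrm H(q)$ and $\mathrm{KL}=\mathrm{KL}(q\|\epsilon)$.

**Upper bound.** The value is 0 when $L=T$ or $L\ge N-1$. Since $F(a,b)\le(1-\epsilon)a+\epsilon b$, induction with (1) gives $g(n,\ell)\le n^\beta\gamma^\ell$.

Choose $\alpha>1$ so that $q/(1-q)=(\epsilon/(1-\epsilon))^\alpha$, and let $\beta=1-1/\alpha$. Then $q=(\epsilon/\gamma)^\alpha$ and $1-q=((1-\epsilon)/\gamma)^\alpha$. It follows that $\mathrm H=\alpha(\mathrm H+\mathrm{KL}+\ln\gamma)$, that is, $\ln(1/\gamma)=\mathrm{KL}+\beta\mathrm H$. Hence $TN^\beta\gamma^L\le1$ whenever $L\ge\Lambda$.

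**A lower bound on $g$.** Let $0<\eta\le\theta$, and let $P$ be the law of independent bits that equal 1 with probability $\epsilon+\eta$. Suppose $X\subseteq\{0,1\}^\ell$ has fewer than $n$ distinct prefixes, counting the empty prefix and the strings themselves. We claim that
$$g(n,\ell)\ge\eta P(X). \tag{10}$$

This is clear if $X$ is empty or $\ell=0$. Otherwise write $X=0X_0\cup1X_1$. We can split $n=n_0+n_1$ so that each $n_y$ exceeds the number of prefixes of $X_y$. Let $a\ge b$ be the numbers $\eta P(X_0)$ and $\eta P(X_1)$ in decreasing order. By induction and monotonicity, $g(n,\ell)\ge F(a,b)$. Since $F(a,b)\le a\le\eta$ and $\epsilon+\eta\le1/2$, equation (8) gives
$$F(a,b)\ge(1-\epsilon-\eta)a+(\epsilon+\eta)b\ge\eta P(X).$$
This proves (10). In particular, (10) applies whenever $(\ell+1)|X|\le n-1$.

**Lower bound.** Fix $0<\zeta<1$ and let $L=\lfloor(1-\zeta)\min\{N,T,\Lambda\}\rfloor$. Since $\mathrm H+\mathrm{KL}$ lies between $\ln\frac1{1-\epsilon}$ and $\ln\frac1\epsilon$, we have $\Lambda=\Theta(\ln N+\ln T)$, and $L\to\infty$. The value of the game is nonincreasing in $L$, and $T-L\ge\zeta T$. It therefore suffices to show that $T\,g(N,L)\to\infty$.

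First suppose $\ln T\ge\sqrt{\ln N}$, so that $L=O(\ln^2T)$. For large $L$ there are at least $e^{L\mathrm H}/(L+1)$ strings with $\lceil qL\rceil$ ones. Also
$$\left\lfloor\frac{N-1}{L+1}\right\rfloor\ge\frac N{2(L+1)}\ge\frac{e^{L\mathrm H}}{2(L+1)} .$$
So (10) applies to a set of at least $e^{L\mathrm H}/(2(L+1))$ such strings. With $\eta=\theta/L$, each has probability at least
$$\epsilon^{qL+1}(1-\epsilon)^{(1-q)L}\Bigl(1-\frac1{2L}\Bigr)^L\ge\frac\epsilon2\,e^{-L(\mathrm H+\mathrm{KL})}.$$
Hence $g(N,L)=\Omega(L^{-2}e^{-L\,\mathrm{KL}})=\Omega(L^{-2}T^{\zeta-1})$, as required.

Now suppose $\ln T<\sqrt{\ln N}$. Then $\mathrm{KL}/\mathrm H\to0$, so $q\to\epsilon$. Eventually $L\le(1-\zeta/2)\ln N/\mathrm H(\epsilon)$. Choose a constant $\eta\in(0,\theta/2]$ with $(1-\zeta/2)\mathrm H(\epsilon+2\eta)<\mathrm H(\epsilon)$, and let $X$ be the set of strings with at most $(\epsilon+2\eta)L$ ones. Eventually
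$$(L+1)|X|\le(L+1)e^{L\,\mathrm H(\epsilon+2\eta)}\le N-1,$$
and $P(X)\to1$ by the law of large numbers. So $g(N,L)\ge\eta/2$ eventually, and again $T\,g(N,L)\to\infty$. □
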